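\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\PP}{\mathcal{P}}

\title{Critical Time and Optimal Control for an Elastic Rod\\ with Control Elements of Unequal Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Longitudinal motions of an elastic rod driven by two end loads and a piecewise constant normal force are studied. The rod is divided, without gaps, into $N$ control elements of arbitrary lengths. Its impedance is Lipschitz continuous on each element and may jump between elements. The critical time, above which the rod is exactly controllable and below which it is not, is given by a minimax formula involving reflections about the ends of the elements. This time is always an integer combination of the travel times through the elements, and it can depend on them discontinuously. Its least possible value is $2\ell/(N+1)$, where $\ell$ is the travel time through the rod, whereas $N\ge2$ elements with equal travel times require $2\ell/N$. For a stepped rod, whose impedance is constant on each element, a controllability criterion is obtained for every horizon, including the critical one. In this case the control minimizing the mean mechanical energy is found explicitly, for commensurable and incommensurable travel times alike.
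\end{abstract}

\section{Introduction}

Rods and strings are the simplest structures in which the finite speed of waves limits what a controller can do. With finitely many inputs, arbitrary states cannot be joined faster than in a certain critical time, however large the forces are. Piezoelectric actuators attached along a rod shorten this time, and it is natural to ask how the gain depends on their layout.

Kostin and Gavrikov \cite{KG22} studied a uniform rod with two end loads and $N\ge2$ identical elements, each crossed by a wave in time $\lambda$. For horizons divisible by $\lambda$, they found the critical time $2\lambda$ and the control minimizing the mean energy. They removed the divisibility assumption in \cite{KG23}, which is the work closest to ours. Purely boundary control and periodic layouts are treated in \cite{GK21} and \cite{GK23}. The method of \cite{KG22,KG23} relies on a finite mesh of characteristics, which is not available for general lengths.

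The arithmetic of lengths is known to matter for strings and their networks \cite{AT,DZ}. Horv\'ath \cite{Ho} reduced a minimal time problem for a clamped string with two interior forces to the ranks of certain matrices. Ammari and Sini \cite{AS} used circle rotations to describe the states generated by point sources on an infinite uniform string. For general metric graphs, geometric conditions provide sufficient control times, and the computation of the optimal time is described as open in \cite{ADJL}.

In this paper we find the critical time for every partition of the rod, with an impedance that is Lipschitz on each element (Theorem~\ref{th:main}). Measure distance by travel time, and allow a point to leap over an end of any element to its mirror position. The critical time is the threshold length of leaps with which every point can leave the rod. From this formula we derive the arithmetic form of the critical time, sharp bounds for it, and a partition that minimizes it (Theorem~\ref{th:time}). If the impedance is constant on each element, we also decide controllability at the critical time itself (Theorem~\ref{th:step}) and find the optimal control (Theorem~\ref{th:opt}).

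The model, the cost functional, and the splitting into traveling waves come from \cite{KG22}. Our starting point is to read the continuity conditions for these waves as Kirchhoff's current law on the graph formed by all characteristics.

\section{Statement of the Control Problem}

\subsection{Rod and Control Forces}

Let the linear density $\rho(\xi)$ and the tension stiffness $\kappa(\xi)$ of a rod lie between two positive constants. We replace the axial coordinate $\xi$ by the travel time $x=\int_0^\xi\sqrt{\rho/\kappa}\dd\xi'\in[0,\ell]$ and introduce the impedance $Z=\sqrt{\rho\kappa}$. The \emph{nodes} $0=x_0<x_1<\dots<x_N=\ell$ divide the rod into $N\ge1$ \emph{elements}
\[
I_j=(x_{j-1},x_j),\qquad \lambda_j=x_j-x_{j-1},\qquad j=1,\dots,N .
\]
The two largest of the $\lambda_j$, counted with multiplicity, are denoted by $\lambda_{(1)}\ge\lambda_{(2)}$. If $N=1$, we put $\lambda_{(2)}=0$.

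It is assumed throughout that $Z$ is Lipschitz continuous on each $I_j$. The rod is called \emph{stepped} if $Z$ equals a constant $Z_j$ on each $I_j$.

The inputs are the end loads $f_0,f_{N+1}$ and the normal force $f(t,x)=f_j(t)$, $x\in I_j$. All $f_j$ belong to $L^2(0,T)$.

\subsection{Initial-Boundary Value Problem}

The displacement $v$ and the total normal force $s$ satisfy
\begin{equation}\label{eq:ibvp}
\begin{gathered}
Zv_{tt}=s_x,\qquad s=Zv_x+f\qquad\text{in }\Omega_j=(0,T)\times I_j,\\
s(t,0)=f_0(t),\qquad s(t,\ell)=f_{N+1}(t),\qquad (v,v_t)|_{t=0}=(v_0,\dot v_0),
\end{gathered}
\end{equation}
and both are continuous across the inner nodes. States belong to $H^1(0,\ell)\times L^2(0,\ell)$.

By a \emph{motion} we mean a function $v\in C([0,T];H^1)\cap C^1([0,T];L^2)$ satisfying $Zv_{tt}=(Zv_x)_x$ in each $\Omega_j$. The derivatives $v_t,v_x$ of a motion have one-sided traces in $L^2(0,T)$ at the nodes, as is seen by integrating \eqref{eq:waves} below along characteristics. Let $[\,\cdot\,]_n$ denote the right limit minus the left limit at $x_n$, with functions taken to be zero outside the rod. A motion satisfies the boundary and interface conditions of \eqref{eq:ibvp} exactly when
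\begin{equation}\label{eq:forces}
f_{n+1}-f_n=-[Zv_x]_n,\qquad n=0,\dots,N .
\end{equation}
With the normalization $\sum_j f_j=0$ of \cite{KG22}, every motion is thus produced by exactly one control. It suffices to look for motions.

\subsection{Controllability and Optimal Control Problem}

The rod is \emph{controllable in time $T$} if any initial state $(v_0,\dot v_0)$ and any terminal state $(v_1,\dot v_1)$ are joined by a motion on $[0,T]$. The optimal control problem is to find, among the motions joining two given states, one with the least mean energy
\begin{equation}\label{eq:cost}
E=\frac1{2T}\int_0^T\!\!\int_0^\ell Z\,(v_t^2+v_x^2)\dd x\dd t .
\end{equation}
For a uniform rod with equal elements, this is the problem of \cite{KG22,KG23} written in displacements.

\section{Solution of the Controllability Problem}

\subsection{Representation by Traveling Waves}

Put $\gamma=Z'/(2Z)$ on each element, so that $\gamma\in L^\infty(0,\ell)$. Define
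\[
\theta(x)=\exp\int_0^x\gamma(x')\dd x',\qquad w^\pm=\tfrac12\theta\,(v_t\pm v_x).
\]
Since $v_{tt}-v_{xx}=2\gamma v_x$, we have
\begin{equation}\label{eq:waves}
w^+_t-w^+_x=-\gamma w^-,\qquad w^-_t+w^-_x=\gamma w^+\qquad\text{in }\Omega_j .
\end{equation}
The function $\theta$ is continuous. Hence there are $q_0,\dots,q_N\in L^2(0,T)$ such that
\begin{equation}\label{eq:q}
(w^++w^-)(t,x_{j-1}+0)=q_{j-1}(t),\quad (w^++w^-)(t,x_j-0)=q_j(t),\quad \frac{\mathrm d}{\mathrm dt}v(t,0)=q_0(t).
\end{equation}
Conversely, let $w^\pm\in C([0,T];L^2)$ solve \eqref{eq:waves}, \eqref{eq:q} with initial values corresponding to $(v_0,\dot v_0)$. Then $v=v_0+\theta^{-1}\int_0^t(w^++w^-)\dd t'$ is continuous at the nodes and satisfies $\theta v_x=w^+-w^-$, so it is a motion.

We therefore identify a state with the triple
\[
Y=(w^+,w^-,v|_{x=0})\in X:=L^2(0,\ell)\times L^2(0,\ell)\times\R
\]
and regard $q=(q_0,\dots,q_N)$ as the input. The initial and terminal values of $w^\pm$ are denoted by $w_0^\pm$ and $w_1^\pm$, and we put $\Delta=v_1(0)-v_0(0)$.

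\subsection{Mesh of Characteristics and Continuity Conditions}

Let the rod be stepped. Then $\gamma=0$, and $w^\pm$ is constant on each segment $t\pm x=\mathrm{const}$ in $\Omega_j$. If $T<\lambda_j$, every motion starting from the zero state satisfies
\begin{equation}\label{eq:short}
w^+(T,x)=0,\qquad x_{j-1}<x<x_j-T .
\end{equation}
For the rest of this subsection, let $T\ge\lambda_{(1)}$.

A pair $(n,t)$ with $0\le n\le N$ and $0<t<T$ is called a \emph{vertex}. Two vertices $(j-1,t)$ and $(j,t')$ with $|t-t'|=\lambda_j$ are joined by a characteristic segment, which we call a \emph{link}. The links form $2N$ families parametrized by intervals of time, and we equip them with the measure $\mathrm dt$. Each link carries one unknown value of $w^+$ or $w^-$. These values form a square integrable function $w$ on the links.

Almost every other characteristic segment joins a vertex to one of the lines $t=0$, $t=T$, and so carries a prescribed value. The contribution of these segments to the jump $[w^++w^-]_n$ is
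\begin{equation}\label{eq:g}
\begin{split}
g_n(t)={}&w_0^+(x_n+t)\,\mathbf 1_{t<\lambda_{n+1}}+w_1^-(x_n+T-t)\,\mathbf 1_{T-t<\lambda_{n+1}}\\
&-w_0^-(x_n-t)\,\mathbf 1_{t<\lambda_n}-w_1^+(x_n-T+t)\,\mathbf 1_{T-t<\lambda_n},
\end{split}
\end{equation}
where $\lambda_0=\lambda_{N+1}=0$.

For a function $P=(P_0,\dots,P_N)\in L^2(0,T)^{N+1}$ on the vertices, let $\nabla P$ take the value $P_{j-1}(t)-P_j(t')$ on the link joining $(j-1,t)$ to $(j,t')$. Introduce the space of potentials and the functional
\[
\PP=\{P:\ P_0=\mathrm{const},\ P_N=0\},\qquad F(P)=P_0\,\Delta-\langle g,P\rangle .
\]
Angle brackets denote unweighted scalar products. If the initial state is zero and $Y_1$ is the terminal state, then \eqref{eq:g} gives $F(P)=\langle Y_1,\Psi_P\rangle$, where
\begin{equation}\label{eq:psi}
\Psi_P=\big(P_j(T-x_j+x),\ -P_{j-1}(T+x_{j-1}-x),\ P_0\big),\qquad x\in I_j .
\end{equation}

\begin{lemma}\label{lem:net}
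Let the rod be stepped and $T\ge\lambda_{(1)}$. The motions joining two given states are in one-to-one correspondence with the solutions $w$ of
\begin{equation}\label{eq:kirch}
\langle w,\nabla P\rangle=F(P)\qquad\text{for all }P\in\PP .
\end{equation}
Moreover, if $P\in\PP$, $\nabla P=0$, and $P\ne0$, then $\Psi_P\neq0$.
\end{lemma}

\begin{proof}
The value of $\nabla^*w$ at a vertex is the sum of $w$ over the adjacent links on its right minus the sum over those on its left. Thus $(\nabla^*w+g)_n=[w^++w^-]_n$. By \eqref{eq:q}, this function must vanish for $0<n<N$ and must have the integral $\Delta$ for $n=0$. There are no other constraints, and these are equivalent to \eqref{eq:kirch}.

If $\Psi_P=0$, then $P_{j-1}$ and $P_j$ vanish on $(T-\lambda_j,T)$ for each $j$. From almost any vertex on a side of $\Omega_j$, this time interval is reached by following the links of $\Omega_j$ forward in time. Hence $\nabla P=0$ implies $P=0$.
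\end{proof}

\subsection{Leaps over the Nodes}

A \emph{leap} over the node $x_n$, $0\le n\le N$, takes a point $y\in\R$ to $\sigma_ny=2x_n-y$. Its length is $2|y-x_n|$. Define
\begin{equation}\label{eq:Tstar}
\begin{gathered}
h(y)=\inf\Big\{\max_{1\le i\le k}|y_i-y_{i-1}|:\ k\ge0,\ y_0=y,\ \frac{y_{i-1}+y_i}2\in\{x_0,\dots,x_N\},\ y_k\notin(0,\ell)\Big\},\\
T_*=\max_{0\le y\le \ell}h(y).
\end{gathered}
\end{equation}
The empty maximum is zero, so $h=0$ outside $(0,\ell)$.

Let us check that $T_*$ is well defined. A point lying at or to the left of the middle of a fixed longest element can leave the rod by leaping repeatedly over the nearest node strictly to its left. The other points can leave to the right in the same way. This gives
\begin{equation}\label{eq:upper}
h\le\max\{\lambda_{(1)},2\lambda_{(2)}\}.
\end{equation}
Next, replace a sequence $y_i$ in \eqref{eq:Tstar} by $y_i+(-1)^i\varepsilon$. The midpoints do not change, and each leap lengthens by at most $2|\varepsilon|$. If the last point moves into $(0,\ell)$, one more leap of length at most $2|\varepsilon|$ takes it out on the same side. Thus $|h(y+\varepsilon)-h(y)|\le2|\varepsilon|$, and the maximum exists.

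Fix $T>0$ and put $R=T/2$. A leap is \emph{short} if its length is less than $T$, that is, if $y\in D_n:=(x_n-R,x_n+R)$. A set is \emph{invariant} if no short leap leaves it. Leaps are reversible, so the complement of an invariant set is invariant.

Let $G^-$ and $G^+$ be the sets of points from which short leaps lead to $(-\infty,0]$ and to $[\ell,\infty)$, respectively. They are invariant, and the preceding perturbation shows that they are open. Put
\[
G=G^-\cup G^+=\{h<T\},\qquad C(T)=\{h\ge T\},\qquad \Lambda=\mathbb Z\lambda_1+\dots+\mathbb Z\lambda_N .
\]
The next lemma is a finiteness property in the spirit of Imanishi's theorem on systems of interval isometries, see \cite{GLP}. We prove it directly.

\begin{lemma}\label{lem:finite}
There is $K=K(T)<\infty$ such that every point of $G$ can leave $(0,\ell)$ in at most $K$ short leaps. The set $C(T)$ has finitely many components. Each of them is an interval $[a,b]$, possibly a single point, with $a\in\Lambda+R$ and $b\in\Lambda-R$.
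\end{lemma}

\begin{proof}
Let $\Sigma=\{x_n\pm R:0\le n\le N\}$. An interval that avoids $\Sigma$ is, for each $n$, either contained in $D_n$ or disjoint from it.

\emph{Step 1: $G$ has finitely many components.} Call a component special if it is unbounded or meets $\Sigma$. There are finitely many special components. Let $\delta\in(0,\infty]$ be the least of their lengths. If a component $J$ is not special, a leap that is short at one point of $J$ is short on all of $J$. It therefore maps $J$ isometrically into a component of $G$. Follow a sequence of short leaps from a point of $J$ out of the rod. The lengths of the visited components do not decrease until a special one is met, which happens at the last step at the latest. Hence $|J|\ge\delta$. Since the bounded components lie in $(0,\ell)$, their number is finite.

\emph{Step 2: the number of leaps is bounded.} For $y\in G$, let $k(y)$ be the least number of short leaps needed to leave $(0,\ell)$. We have $k\le1$ on the open set $G_0=(-\infty,R)\cup(\ell-R,\infty)$. A sequence of nodes that takes $y$ to $G_0$ by short leaps does the same for nearby points. Thus $k$ is locally bounded on $G$, and it remains to bound $k$ near the finitely many ends of components.

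Choose $\eta>0$ so small that, for every finite end $a$ of every component, the adjacent interval $H=(a,a+\eta)$ or $H=(a-\eta,a)$ lies in this component and avoids $\Sigma$. Call $H$ bad if $k(y)$ is unbounded as $y\to a$ in $H$. A bad interval is not contained in $G_0$, and so it is disjoint from $G_0$, because $\partial G_0\subset\Sigma$.

Suppose that a bad interval $H$ meets $D_n$. Then $H\subset D_n$ and $\sigma_nH\subset G$. Since $k(y)\le k(\sigma_ny)+1$, the function $k$ is unbounded in $\sigma_nH$ near $\sigma_na$. Hence $\sigma_na\notin G$, and $\sigma_nH$ is also a bad interval. The union of the bad intervals is thus an invariant subset of $G$ disjoint from $G_0$. Such a set is empty. By compactness of $[0,\ell]$, the function $k$ is bounded.

\emph{Step 3: the ends.} For a fixed sequence of at most $K$ nodes, the successive points have the form $y_i=\pm y+2c_i$ with $c_i\in\Lambda$. Require that all leaps be short and that the last point lie in a specified half-line of $G_0$. These requirements are inequalities of the forms $y<c+R$ and $y>c-R$ with $c\in\Lambda$. The set $G$ is a finite union of the intervals so defined. Therefore the finite right ends of its components lie in $\Lambda+R$, and the finite left ends lie in $\Lambda-R$.
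\end{proof}

\subsection{Solvability of the Continuity Conditions}

\begin{theorem}\label{th:step}
A stepped rod is controllable in time $T$ if and only if
\begin{enumerate}
\item[(a)] the set $C(T)$ is finite, and
\item[(b)] some sequence of leaps shorter than $T$ leads from $(-\infty,0]$ to $[\ell,\infty)$.
\end{enumerate}
Both conditions hold for $T>T_*$, and (a) fails for $T<T_*$. If either condition fails, the states reachable from zero are not even dense.
\end{theorem}

\begin{proof}
If $T<T_*$, then $C(T)$ contains an interval because $h$ is continuous. If $T>T_*$, then $C(T)$ is empty. In that case the nonempty open sets $G^\pm$ cover $\R$, so they intersect, which gives (b).

We have $h\ge\lambda_j$ at the middle of $I_j$, so $T_*\ge\lambda_{(1)}$. For $T<\lambda_{(1)}$, the theorem now follows from \eqref{eq:short}. Let $T\ge\lambda_{(1)}$.

\emph{Necessity.} Associate with the vertex $(n,t)$ the short leap with the ends $x_n\pm(t-R)$. One of $x+t$ and $x-t$ is constant along a link, so the leaps of two linked vertices have a common end. Consequently, for every invariant Borel set $U$ the function
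\begin{equation}\label{eq:PU}
P^U_n(t)=\mathbf 1_U(x_n+t-R)
\end{equation}
satisfies $\nabla P^U=0$. Note that a leap over $x_0$ has an end in $(-\infty,0]$, and a leap over $x_N$ has an end in $[\ell,\infty)$.

If (a) fails, take $U=C(T)$. Then $P^U_0=P^U_N=0$. By Lemma~\ref{lem:finite}, $U$ contains an interval. The intervals $D_n$ cover $[0,\ell]$ up to finitely many points, so $P^U\ne0$. If (b) fails, take $U=G^-$. Then $P_0^U=1$ and $P_N^U=0$. In both cases, Lemma~\ref{lem:net} shows that every state reachable from zero is orthogonal to $\Psi_{P^U}\ne0$.

\emph{Sufficiency.} We show that (a) and (b) imply
\begin{equation}\label{eq:poinc}
\|P\|\le c\,\|\nabla P\|\qquad\text{for all }P\in\PP .
\end{equation}
Then $\nabla P\mapsto F(P)$ is a well-defined bounded functional, and the Riesz theorem provides a solution of \eqref{eq:kirch}.

We first convert leaps into links. Let $y_0,\dots,y_k$ be a sequence of short leaps with $y_0\in D_n$ and $y_k\in D_m$. We claim that the vertex $(n,R+y_0-x_n)$ is joined to a vertex on the line $x=x_m$ by a chain of at most $(k+1)N$ links. Consider the distance from a vertex to this line, measured in links. It has two properties.
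\begin{itemize}
\item It is unchanged by $t\mapsto T-t$. This symmetry exchanges the vertices $(i,R+y-x_i)$ and $(i,R+\sigma_iy-x_i)$.
\item For $y\in D_i\cap D_{i'}$, its values at $(i,R+y-x_i)$ and $(i',R+y-x_{i'})$ differ by at most $N$. Indeed, these vertices are joined by links lying on the line $t+x=R+y$.
\end{itemize}
Using the second property at each of $y_0,\dots,y_k$ and the first at each leap proves the claim.

A point $y\le0$ that lies in some $D_i$ also lies in $D_0$, and similarly at the right end. By (a), Lemma~\ref{lem:finite}, and the claim, almost every vertex is therefore joined to one of the lines $x=0$, $x=\ell$ by at most $(K+1)N$ links. Up to translation in time, there are only finitely many chains of this length. The admissible translates of one chain are parametrized by an open interval of starting times $t$. If $e_i(t)$ are their links, then
\[
|P_n(t)|\le|P_0|+\sum\nolimits_i|\nabla P(e_i(t))| .
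\]
The maps $t\mapsto e_i(t)$ preserve measure. Squaring, integrating, and summing over the chains gives $\|P\|\le c\,(|P_0|+\|\nabla P\|)$.

By (b) and the claim, some chain joins the line $x=0$ to the line $x=\ell$. On its translates, $|P_0|\le\sum_i|\nabla P(e_i(t))|$. Integration over a nonempty open interval gives $|P_0|\le c\,\|\nabla P\|$, and \eqref{eq:poinc} follows.
\end{proof}

\subsection{Rod with Variable Impedance}

When $\gamma\ne0$, the waves are scattered inside the elements. We show that the threshold remains the same. The argument follows the classical compactness--uniqueness scheme \cite{BLR}, which Hu and Olive \cite{HO} used for a similar purpose in boundary control of hyperbolic systems.

\begin{theorem}\label{th:main}
Let the partition be arbitrary, and let $Z$ be Lipschitz continuous on each element. The rod is controllable in every time $T>T_*$ and in no time $T<T_*$, where $T_*$ is given by \eqref{eq:Tstar}.
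\end{theorem}

\begin{proof}
\emph{Step 1: comparison with a stepped rod.} Consider one element and move the origin to its left end. Put $u(t,x)=w^-(t,x)$ and $u(t,-x)=-w^+(t,x)$ for $0<x<\lambda_j$. Extend $\gamma$ as an odd function, and extend both $u$ and $\gamma$ with the period $2\lambda_j$. On the resulting circle, \eqref{eq:waves} and \eqref{eq:q} become
\[
u_t+u_x=-\gamma(x)u(t,-x)+q_{j-1}(t)\delta_0-q_j(t)\delta_{\lambda_j}.
\]
The first term on the right is a bounded skew-adjoint operator applied to $u$. Hence the input $q=0$ defines a unitary group $S(t)$ on $X$, which leaves the third component unchanged.

For the zero initial state, integration along characteristics gives $u=u^0+Vu$, where
\begin{equation}\label{eq:u0}
\begin{gathered}
u^0(t,x)=\sum_{\tau\equiv t-x}q_{j-1}(\tau)-\sum_{\tau\equiv t-x+\lambda_j}q_j(\tau),\\
(Vu)(t,x)=-\int_0^t\gamma(x-t+\tau)\,u(\tau,t-\tau-x)\dd\tau .
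\end{gathered}
\end{equation}
The sums run over $\tau\in(0,t)$, and the congruences are modulo $2\lambda_j$. This Volterra equation has the unique solution $u=\sum_{k\ge0}V^ku^0$ in $C([0,T];L^2)$. Thus $Y(T)=S(T)Y(0)+\Phi_Tq$ with a bounded operator $\Phi_T$, and controllability means that $\Phi_T$ is onto. Let $\Phi_T^0$ be the corresponding operator for $\gamma=0$.

By \eqref{eq:u0}, $|u^0(t,x)|\le\tilde q(t-x)$, where $\tilde q$ is $2\lambda_j$-periodic and its $L^2$ norm over a period is at most $c\|q\|$. Therefore
\[
|(Vu^0)(t,x)|\le\|\gamma\|_\infty\int_0^t\tilde q(2\tau-t+x)\dd\tau\le c\|q\|,
\]
and by induction $|V^{k+1}u^0|\le c\|q\|(\|\gamma\|_\infty t)^k/k!$. It follows that $\Phi_T-\Phi_T^0$ is bounded from $L^2$ to $L^\infty\times L^\infty\times\{0\}$. Such an operator is Hilbert--Schmidt as a map into $X$, and hence compact. From now on the spaces are complexified, which does not affect surjectivity.

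\emph{Step 2: $T<T_*$.} It suffices to find vectors $\Psi_k$ of a fixed positive norm that converge weakly to zero and satisfy $(\Phi_T^0)^*\Psi_k\to0$. By compactness, $\Phi_T^*\Psi_k\to0$ as well, so $\Phi_T$ is not onto.

If $T<\lambda_{(1)}$, then \eqref{eq:short} provides an orthonormal sequence in the kernel of $(\Phi_T^0)^*$. Otherwise, take $P=P^{C(T)}$ from \eqref{eq:PU}. By Dirichlet's theorem on simultaneous approximation, there are $\omega_k\to\infty$ such that $e^{i\omega_k\lambda_j}\to1$ for all $j$. The potentials $P^k=e^{i\omega_kt}P$ belong to $\PP$, since $P_0=P_N=0$. They satisfy $\|\nabla P^k\|\to0$, since $\nabla P=0$.

Put $\Psi_k=\Psi_{P^k}$. By \eqref{eq:psi} and Lemma~\ref{lem:net}, $\|\Psi_k\|=\|\Psi_P\|>0$. By the Riemann--Lebesgue lemma, $\Psi_k\to0$ weakly. For $\gamma=0$, the link values satisfy $\|w\|\le c\|q\|$ in view of \eqref{eq:u0}. Hence \eqref{eq:kirch} yields
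\[
|\langle\Phi_T^0q,\Psi_k\rangle|=|\langle w,\nabla P^k\rangle|\le c\|q\|\,\|\nabla P^k\|,
\]
which is the required convergence.

\emph{Step 3: $T>T_*$.} Let $\mathcal R_t$ be the range of $\Phi_t$. By Theorem~\ref{th:step} and Step 1, it is closed and has finite codimension for $t>T_*$. Inserting a zero input before or after a given one shows that $\mathcal R_t\subset\mathcal R_{t+\tau}$ and $S(\tau)\mathcal R_t\subset\mathcal R_{t+\tau}$ for $\tau\ge0$.

The codimension is a nonincreasing integer-valued function of $t$. Hence $\mathcal R_{t_1}=\mathcal R_{t_2}$ for some $T_*<t_1<t_2\le T$. Then $\mathcal R_{t_1}$ is invariant under $S(\tau)$ for small $\tau\ge0$, and so for all $\tau\ge0$. Its orthogonal complement is finite-dimensional and invariant under $S(-\tau)$.

If this complement is nontrivial, it contains a vector $\Psi=(\psi^+,\psi^-,\psi^0)\ne0$ such that $S(t)\Psi=e^{i\omega t}\Psi$ with a real $\omega$. This means that $\omega\psi^0=0$ and that, on each element,
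\begin{equation}\label{eq:eig}
i\omega\psi^+=(\psi^+)'-\gamma\psi^-,\qquad i\omega\psi^-=-(\psi^-)'+\gamma\psi^+,\qquad (\psi^++\psi^-)|_{\partial I_j}=0 .
\end{equation}
Testing \eqref{eq:waves}, \eqref{eq:q} with $\Psi$ and integrating by parts, we get
\[
\frac{\mathrm d}{\mathrm dt}\langle Y,\Psi\rangle=i\omega\langle Y,\Psi\rangle+q_0\overline{\psi^0}-\sum_{n=0}^Nq_n\overline{[\psi^+]_n}.
\]
Since $\langle\Phi_{t_1}q,\Psi\rangle=0$ for all $q$, it follows that $\psi^0=\psi^+(+0)$ and $[\psi^+]_n=0$ for $1\le n\le N$. In particular, both $\psi^\pm$ vanish at $x=\ell$. Uniqueness for \eqref{eq:eig} gives $\psi^\pm=0$ on $I_N$, then on $I_{N-1}$, and so on. Finally, $\psi^0=0$. This contradiction proves that $\mathcal R_T\supset\mathcal R_{t_1}=X$.
\end{proof}

\subsection{Dependence of the Critical Time on the Partition}

\begin{theorem}\label{th:time}
The critical time has the following properties.
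\begin{enumerate}
\item[(i)] It is an integer combination of $\lambda_1,\dots,\lambda_N$.
\item[(ii)] It satisfies
\[
\max\Big\{\lambda_{(1)},\frac{2\ell}{N+1}\Big\}\le T_*\le\max\{\lambda_{(1)},2\lambda_{(2)}\}.
\]
The upper bound is attained if two adjacent elements have the travel times $\lambda_{(1)}$ and $\lambda_{(2)}$.
\item[(iii)] For given $\ell$ and $N$, the minimum of $T_*$ is $2\ell/(N+1)$. It is attained when one element, in any position, has the travel time $2\ell/(N+1)$ and all the others have the travel time $\ell/(N+1)$.
\item[(iv)] If all $\lambda_j$ are integers, then $C(T_*)$ is a finite subset of $\frac12\mathbb Z$, and $T_*$ can be computed in time polynomial in $N$ and $\log\ell$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $T=T_*=2R$ and $C=C(T_*)\ne\emptyset$, and suppose that $T_*\notin\Lambda$. Then $\Lambda+R$ and $\Lambda-R$ are disjoint. By Lemma~\ref{lem:finite}, all components of $C$ have positive length. Choose $\varepsilon>0$ so small that
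\[
C_\varepsilon=\{y:[y-\varepsilon,y+\varepsilon]\subset C\}
\]
is nonempty, and $[p-2\varepsilon,p+2\varepsilon]\subset C$ for each point $p=x_n\pm R$ interior to $C$.

Let $y\in C_\varepsilon$ and $|y-x_n|<R+\varepsilon$, and put $J=[y-\varepsilon,y+\varepsilon]$. We claim that $\sigma_nJ\subset C$. This is clear if $J\subset\overline{D_n}$, because $C$ is closed and invariant. Otherwise, an end of $D_n$ is interior to $J$. By symmetry, let it be $x_n+R$. Then $C$ contains the point $p=x_n-R$ together with a right neighborhood of it. The point $p$ belongs to $\Lambda-R$, so it is not the left end of a component of $C$. Hence $p$ is interior to $C$, and $\sigma_nJ\subset[p-2\varepsilon,p+2\varepsilon]\subset C$.

Thus no leap shorter than $T_*+2\varepsilon$ leaves the set $C_\varepsilon\subset(0,\ell)$. Then $h\ge T_*+2\varepsilon$ on this set, which contradicts the definition of $T_*$.

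(ii) The bound $T_*\ge\lambda_{(1)}$ and the upper bound \eqref{eq:upper} have already been proved. A leap of positive length starting at an inner node $x_n$ passes over another node, so $h(x_n)\ge2\min\{\lambda_n,\lambda_{n+1}\}$. This proves the statement on adjacent elements.

For the remaining bound, let $T>T_*$, and let $k(y)$ be as in the proof of Lemma~\ref{lem:finite}. The Borel sets
\[
U_n=\{y\in D_n:k(\sigma_ny)<k(y)\},\qquad n=0,\dots,N,
\]
cover $(0,\ell)$. The sets $U_n$ and $\sigma_nU_n$ are disjoint subsets of $D_n$ of equal measure. Hence $|U_n|\le T/2$, and $\ell\le(N+1)T/2$.

(iii) For the indicated partition, the two bounds in (ii) coincide.

(iv) All leaps in a sequence starting at $y\in(0,\ell)$ have lengths in the discrete set $2\mathbb Z\pm2y$. Hence the infimum $h(y)$ is attained and belongs to this set. By (i), $T_*$ is an integer, so $h(y)=T_*$ forces $2y\in\mathbb Z$.

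We use the theorem of Agol, Hass, and Thurston \cite{AHT}: given $k$ isometries between subintervals of $\{1,\dots,M\}$, the number of classes of the equivalence relation they generate can be computed in time polynomial in $k\log M$. For an integer $T\le2\ell$, consider the following $N+4$ isometries on $\frac12\mathbb Z\cap[-\ell,2\ell]$: the maps $\sigma_n$ restricted to $|y-x_n|\le T/2$, the shifts by $\frac12$ within $[-\ell,0]$ and within $[\ell,2\ell]$, and the map $0\mapsto\ell$. They generate a single class exactly when $h\le T$ on $\frac12\mathbb Z$, that is, when $T_*\le T$. Bisection in $T$ completes the proof.
\end{proof}

\section{Optimal Control Design}

In this section the rod is stepped, and $T$ satisfies conditions (a) and (b) of Theorem~\ref{th:step}.

\subsection{Decomposition of the Mean Energy}

The energy density in \eqref{eq:cost} equals $Z\big((w^+)^2+(w^-)^2\big)$. We integrate each of its two terms along the corresponding characteristics. A link in $\Omega_j$ lasts for the time $\lambda_j$, and so it receives the weight $\mu_j=Z_j\lambda_j$, which is the mass of the element. Let $\mu$ be the function equal to $\mu_j$ on the links of $\Omega_j$. Then
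\begin{equation}\label{eq:split}
TE=E_0+\langle\mu w,w\rangle .
\end{equation}
The term $E_0$ comes from the segments with prescribed values and does not depend on the control:
\[
E_0=\sum_{j=1}^NZ_j\int_{I_j}\Big((x-x_{j-1})\big((w_0^+)^2+(w_1^-)^2\big)+(x_j-x)\big((w_0^-)^2+(w_1^+)^2\big)\Big)\dd x .
\]

\subsection{Variational Problem on the Mesh}

Minimization of \eqref{eq:split} subject to \eqref{eq:kirch} is an instance of Thomson's principle for electrical networks \cite{DS}. The wave values play the role of currents, and the masses play the role of resistances.

Let $\PP_0=\{P\in\PP:P_0=0\}$, identified with $L^2(0,T)^{N-1}$, and let $g^\circ=(g_1,\dots,g_{N-1})$. Extending functions by zero outside $(0,T)$, define
\[
(BP)_n(t)=\sum_\pm\Big(\frac{P_{n-1}(t\pm\lambda_n)}{\mu_n}+\frac{P_{n+1}(t\pm\lambda_{n+1})}{\mu_{n+1}}\Big),\qquad 0<n<N .
\]
Put $d=B\mathbf 1$, where $\mathbf 1$ equals one at all vertices. Then
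\begin{equation}\label{eq:form}
\mathcal D(P,Q):=\langle\mu^{-1}\nabla P,\nabla Q\rangle=\langle dP-BP,Q\rangle\qquad\text{for }Q\in\PP_0 .
\end{equation}
The first expression defines $\mathcal D$ on all of $\PP$. Let $A$ be the operator $d-B$ on $\PP_0$, and let $e=(1,0,\dots,0)\in\PP$. If $N=1$, the terms containing $A^{-1}$ below are absent.

\begin{theorem}\label{th:opt}
Let a stepped rod be controllable in time $T$. Then
\begin{equation}\label{eq:series}
A^{-1}=\sum_{k\ge0}(d^{-1}B)^kd^{-1},
\end{equation}
and the series converges geometrically in the operator norm. For any initial and terminal states there is a unique optimal motion. With $H=e+A^{-1}Be$, its values on the links and its cost are
\begin{equation}\label{eq:opt}
w^*=\mu^{-1}\nabla\Big(\frac{F(H)}{\mathcal D(H,H)}H-A^{-1}g^\circ\Big),\qquad
TE^*=E_0+\langle g^\circ,A^{-1}g^\circ\rangle+\frac{F(H)^2}{\mathcal D(H,H)} .
\end{equation}
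The optimal forces are obtained from \eqref{eq:forces} with $v_x=w^+-w^-$.
\end{theorem}

\begin{proof}
By \eqref{eq:poinc}, the form $\mathcal D$ is coercive on $\PP$. In particular, $d-B\ge c>0$ on $\PP_0$. The substitution $P_n\mapsto(-1)^nP_n$ changes the sign of $B$, so $d+B\ge c$ as well. Hence $d\ge c$ and
\[
|\langle BP,P\rangle|\le\big(1-c/\|d\|_\infty\big)\langle dP,P\rangle,\qquad P\in\PP_0 .
\]
The operator $d^{-1}B$ is self-adjoint for the scalar product with the weight $d$. Its norm for this product is therefore less than one, which proves \eqref{eq:series}.

By \eqref{eq:form}, $\mathcal D(H,Q)=0$ for all $Q\in\PP_0$. Also, $\PP=\PP_0\oplus\R H$. Let $P^*$ be the potential in parentheses in \eqref{eq:opt}. The equality $\mathcal D(P^*,Q)=F(Q)$ holds for $Q\in\PP_0$ and for $Q=H$. Thus $w^*$ solves \eqref{eq:kirch}.

Any other solution $w$ satisfies $\langle w-w^*,\mu w^*\rangle=\langle w-w^*,\nabla P^*\rangle=0$. Consequently,
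\[
\langle\mu w,w\rangle=\langle\mu w^*,w^*\rangle+\langle\mu(w-w^*),w-w^*\rangle ,
\]
and $w^*$ is the unique minimizer. The formula for the cost follows from $\langle\mu w^*,w^*\rangle=F(P^*)$.
\end{proof}

\subsection{Examples}

\emph{Equal elements.} Let $Z=1$, $\lambda_j=\lambda$, and $N\ge2$. Theorem~\ref{th:time}(ii) gives $T_*=2\lambda$. At $T=2\lambda$, condition (a) follows from Theorem~\ref{th:time}(iv) after rescaling. Condition (b) holds for the sequence $-\lambda/2,\lambda/2,\dots,\ell+\lambda/2$. Thus the rod is controllable exactly for $T\ge2\lambda$, in agreement with \cite{KG22,KG23}.

In this case the series \eqref{eq:series} can be summed for all $N$ and $T\ge2\lambda$ at once. For $z\in(0,\lambda)$, let $M\ge1$ be the largest integer with $z+M\lambda<T$. Put $\nu_0=\nu_M=1$ and $\nu_m=2$ for $0<m<M$. The operator $A$ acts separately on each grid $(n,z+m\lambda)$, where $d=2\nu_m/\lambda$. The functions
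\[
\varphi_{kl}(n,m)=\sin\frac{\pi kn}N\cos\frac{\pi lm}M,\qquad 0<k<N,\quad0\le l\le M,
\]
are eigenvectors of $d^{-1}B$ with the eigenvalues $\cos\frac{\pi k}N\cos\frac{\pi l}M$. They are orthogonal with the weight $d$, and their squared norms are $2NM/(\lambda\nu_l)$. Therefore
\[
(A^{-1}g^\circ)_n(z+m\lambda)=\frac{\lambda}{2NM}\sum_{k,l}\frac{\nu_l\,\varphi_{kl}(n,m)}{1-\cos\frac{\pi k}N\cos\frac{\pi l}M}\sum_{n'=1}^{N-1}\sum_{m'=0}^{M}\varphi_{kl}(n',m')\,g_{n'}(z+m'\lambda).
\]
Moreover, $H_n=1-n/N$ and $\mathcal D(H,H)=2(T-\lambda)/\ell$. With these expressions, \eqref{eq:opt} solves the problem of \cite{KG22,KG23} in closed form.

\medskip
\emph{Order of the elements.} The travel times $(1,1,4,4)$ give $T_*=8$ by Theorem~\ref{th:time}(ii). The same elements in the order $(4,1,1,4)$ give $T_*=6$. Indeed, the nodes are then $0,4,5,6,10$, and no leap shorter than $6$ leaves the set $\{3,5,7\}$. Conversely, allow leaps of length at most $6$. Points of $(0,3]$ and $[7,10)$ leave the rod at once, points of $[3,5]$ reach $[7,9]$ by leaping over the node $6$, and $[5,7]$ is treated symmetrically. For the same $\ell=10$ and $N=4$, equal elements give $T_*=5$, while $(2,2,2,4)$ gives the minimum $T_*=4$.

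\medskip
\emph{Discontinuity of the critical time.} Consider the travel times $(4,1,\alpha,4)$ with an irrational $\alpha\in(0,1)$. We show that $T_*=4$, although $T_*=6$ for $\alpha=1$. Since $T_*\ge\lambda_{(1)}=4$, it suffices to prove that $h\le4$.

Leaps of length at most $4$ realize the map $\sigma_2\sigma_1y=y+2$ on $[2,5]$ and the map $\sigma_3\sigma_2y=y+2\alpha$ on $[3,5]$. Hence they realize the map
\[
y\mapsto y+2\quad\text{on }[3,3+2\alpha),\qquad y\mapsto y-2\alpha\quad\text{on }[3+2\alpha,5+2\alpha).
\]
This is an irrational rotation of a circle of length $2+2\alpha$. The sequence $4,6,2,-2$ shows that $h(4)\le4$. The orbit of the point $4$ is dense and $h$ is continuous, so $h\le4$ on $[3,5+2\alpha]$. Points of $[2,3]$ are brought to this interval by $\sigma_2\sigma_1$, and points of $[5+2\alpha,7+\alpha]$ by $\sigma_3$. All the remaining points leave the rod in one leap of length at most $4$.

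No leap shorter than $4$ leaves $[2,7+\alpha]$. Thus condition (a) fails at $T=4$. In contrast to the case of equal elements, this stepped rod is not controllable in its critical time.

\section{Conclusions}

The critical time has been found for a rod with two end loads and an arbitrary gapless partition into control elements, provided that the impedance is Lipschitz on each element. This time is determined by the ordered list of travel times and is an integer combination of them. For $N\ge2$, equal elements are not the fastest arrangement: making one travel time twice as long as the others lowers the threshold from $2\ell/N$ to the least possible value $2\ell/(N+1)$.

For stepped rods, all admissible horizons have been described, and the control minimizing the mean energy has been given explicitly. When the impedance varies inside the elements, we have not decided controllability at $T=T_*$ itself, nor obtained an explicit optimal control law.

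\begin{thebibliography}{99}

\bibitem{KG22} G.~Kostin and A.~Gavrikov. Optimal control of longitudinal motions for an elastic rod with distributed forces. arXiv:2206.06139, 2022.

\bibitem{KG23} G.~Kostin and A.~Gavrikov. Optimal motions of an elastic structure under finite-dimensional distributed control. arXiv:2304.05765, 2023.

\bibitem{GK21} A.~A.~Gavrikov and G.~V.~Kostin. Optimal control of longitudinal motion of an elastic rod using boundary forces. \emph{Izv. RAN. Teor. Sist. Upr.}, no.~5, 74--90, 2021 (in Russian).

\bibitem{GK23} A.~A.~Gavrikov and G.~V.~Kostin. Optimization of longitudinal motions of an elastic rod using periodically distributed piezoelectric forces. \emph{Izv. RAN. Teor. Sist. Upr.}, no.~6, 93--109, 2023 (in Russian).

\bibitem{AT} S.~Avdonin and M.~Tucsnak. Simultaneous controllability in sharp time for two elastic strings. \emph{ESAIM Control Optim. Calc. Var.}, 6:259--273, 2001.

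\bibitem{DZ} R.~D\'ager and E.~Zuazua. \emph{Wave Propagation, Observation and Control in 1-d Flexible Multi-structures}. Springer, 2006.

\bibitem{Ho} M.~Horv\'ath. Control of the vibrating string. \emph{Alkalmazott Matematikai Lapok}, 33:57--74, 2016 (in Hungarian).

\bibitem{AS} K.~Ammari and M.~Sini. Controllability of the 1D wave equation by point sources: outgoing states, circle rotations and small divisors. arXiv:2611.33568, 2026.

\bibitem{ADJL} K.~Ammari, A.~Duca, R.~Joly, and K.~Le~Balc'h. The graph geometric control condition. arXiv:2503.18864, 2025.

\bibitem{GLP} D.~Gaboriau, G.~Levitt, and F.~Paulin. Pseudogroups of isometries of $\R$ and Rips' theorem on free actions on $\R$-trees. \emph{Israel J. Math.}, 87:403--428, 1994.

\bibitem{BLR} C.~Bardos, G.~Lebeau, and J.~Rauch. Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. \emph{SIAM J. Control Optim.}, 30:1024--1065, 1992.

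\bibitem{HO} L.~Hu and G.~Olive. Minimal time for the exact controllability of one-dimensional first-order linear hyperbolic systems by one-sided boundary controls. arXiv:1901.06005, 2019.

\bibitem{AHT} I.~Agol, J.~Hass, and W.~Thurston. The computational complexity of knot genus and spanning area. \emph{Trans. Amer. Math. Soc.}, 358:3821--3850, 2006.

\bibitem{DS} P.~G.~Doyle and J.~L.~Snell. \emph{Random Walks and Electric Networks}. Mathematical Association of America, 1984.

\end{thebibliography}
\end{document}
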